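# Observational Learning without a Budget: Noise Reduces Many Alternatives to Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian observational learning with a planner who cannot improve private signals and may only add noise to them, agent by agent. With two states and binary signals, a fixed periodic schedule maximizes the probability of a correct cascade, and the cascade constant determines its shortest period. With $k$ equally likely states and linearly independent signal distributions, noise lets the agents eliminate all but two states. A correct cascade can then be made more likely than not, however large $k$ is and however weak the signals are. We find the optimal probability exactly for symmetric channels. For weak signals, we show that it equals the value of an assignment problem up to an exponentially small error, which cannot be removed in general.

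## I. Introduction

Consider buyers who arrive one at a time to choose among several products, one of which is best. Each sees a private signal and all earlier purchases. In such models of observational learning [1]–[3], the buyers eventually disregard their signals and enter an *information cascade*, possibly on a wrong product.

Wu, Poojary and Berry [4] study a planner who spends a budget on the two qualities of a binary signal. They find that the probability of a correct cascade jumps when a certain *cascade constant* is rational. At those values an agent can be indifferent, and her action then reveals a signal that might otherwise be lost. Apart from the symmetric case, they set these ties aside as exceptional. However, a planner can create ties for free by degrading signals. We ask how much such ties are worth, and how the answer depends on the number of alternatives.

With more than two alternatives they are worth a great deal. Suppose there are 1000 products, and a signal names the best one twice as often as it names any given other one. A lone buyer is right about $0.2\%$ of the time, and an unmanaged cascade less than $9\%$ of the time. With noise alone, the cascade can be made right more than two times in three, and we determine the exact optimum.

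In related work, the idea of garbling private signals to make a correct herd more likely is due to Arieli, Babichenko and Hann-Caruthers [5]. We know that paper only through its description in [6], and we claim no priority for the two-state optimal *value*. Our contributions are the shortest optimal schedule and, chiefly, the results for $k\ge3$, which we have not seen elsewhere. Private signals are also designed in [7] and, adaptively, in [8], in both cases for two states. For binary signals and generic binary decision problems, giving all agents the same less informative signal never helps [9]. Noise in the observation of actions can help [10], as can slower learning from outcomes [11]. Conditions for learning and herding without a planner are given in [12], [13]. Rich action sets can reveal signals [14], and [9] obtains the same effect from indifference between duplicated actions. Here no action is added, and the indifference is produced by noise.

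Our approach is to keep two states tied for the lead. An agent's choice between them then costs her nothing, so it can carry information about all the other states. The converse results rest on the opposite effect: once one state leads, the belief can move only a limited distance while agents keep choosing that state.

## II. Preliminaries

### A. Model

The state $V$ is uniform on $\{1,\dots,k\}$. Agent $n=1,2,\dots$ observes all earlier actions, chooses $A_n\in\{1,\dots,k\}$, and earns $1$ if $A_n=V$ and $0$ otherwise. Given $V$, the signals $S_n$ are i.i.d. on a finite set, with probabilities $P(s|v)>0$. Let
$$\rho=\max_{s,v,v'}\frac{P(s|v)}{P(s|v')},\qquad \delta=\rho-1 .$$

**Assumption 1.** The vectors $P(\cdot|1),\dots,P(\cdot|k)$ are linearly independent.

This holds generically when there are at least $k$ signal values. The model of [4] is the case $k=2$, with states $G,B$, signals $H,L$, and qualities $p_1=P(H|G)$ and $p_2=P(L|B)$.

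A *policy* assigns to each history of actions a garbling $K$. The next agent sees only a message drawn from $K(\cdot|S_n)$, with fresh randomness. The policy is public, and the planner learns nothing except the actions. Messages are labelled by actions, and as in [4] an indifferent agent follows her message.

### B. Optimal decision and cascades

Let $\mu_n$ be the public belief after $n$ actions. At a history with belief $\mu$, let $Q(i|v)$ be the probability that the next action is $i$ in state $v$. Under any tie-breaking rule, $Q$ is a garbling of $P$ satisfying
$$\mu(i)Q(i|i)\ge\mu(l)Q(i|l)\quad\text{for all }i,l. \tag{1}$$
Conversely, the planner can induce any such $Q$ by recommending actions, as in [15]. We call such a $Q$ *obedient*.

By (1), $A_n$ maximizes $\mu_n$. Hence $\mathbb P(A_n=V)=\mathbb E\max_v\mu_n(v)$, which is nondecreasing in $n$. Its limit $\mathbb P_{cc}$ is the probability of a correct cascade whenever a cascade occurs almost surely. The planner can force a cascade at any time by sending no further information.

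For $i\ne j$, define the largest odds ratio of a yes/no test, and the corresponding probability:
$$\gamma_{ij}=\max_{E}\frac{P(E|i)P(E^c|j)}{P(E|j)P(E^c|i)},\qquad \phi_{ij}=\frac{\gamma_{ij}}{1+\gamma_{ij}} .$$
Here $E$ ranges over nonempty proper sets of signals. We have $1<\gamma_{ij}=\gamma_{ji}\le\rho^2$. Write $\bar\gamma$ and $\bar\phi$ for the maxima over all pairs.

**Lemma 1.** *Suppose that the set $\mathcal A$ of actions having positive probability at some history has at least two elements. Let $\mu'$ be the belief after action $i\in\mathcal A$. Then*
$$\mu'(i)\le\sum_{j\in\mathcal A\setminus\{i\}}\gamma_{ij}\,\mu'(j).$$
*Every reachable belief has largest coordinate at most $\bar\phi$, and at most $\rho^2$ times its second largest.*

One action changes each coordinate of the belief, and each ratio of coordinates, by a factor in $[1/\rho,\rho]$. The next lemma bounds the effect of many actions.

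**Lemma 2.** *If a string of further actions has conditional probability $u>0$, then it changes each coordinate of the belief by a factor in $[u^{\kappa},u^{-\kappa}]$, where $\kappa=2\rho\delta$.*

### C. Optimal Noise Allocation Problem

The planner's problem is to find $\mathbb P^*=\sup\mathbb P_{cc}$ over all policies. Lemma 1 gives $\mathbb P^*\le\bar\phi$.

## III. Markovian Analysis with Two States

### A. A Periodic Schedule

In the model of [4], let
$$\alpha=\log\frac{p_1}{1-p_2},\qquad \beta=\log\frac{p_2}{1-p_1},\qquad D=\alpha+\beta .$$
Label the states so that the cascade constant $a=\alpha/\beta$ is at least $1$. In this subsection we need only $\alpha\ge\beta>0$.

A binary channel is described by its *steps* $(\alpha',\beta')$: message $H$ adds $\alpha'$ to the log-odds of $G$, and $L$ subtracts $\beta'$. It is a garbling of the original channel exactly when $\alpha'\le\alpha$ and $\beta'\le\beta$ [16]. If the public log-odds are $x$, the agent follows her message when $-\alpha'\le x\le\beta'$ and ignores it otherwise.

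For $a>1$, put $m=\lfloor a\rfloor$ and $r=(\alpha-\beta)/m$. Repeat the following block of $m+1$ channels, regardless of the history:
$$(\beta,r),\ (\beta+r,r),\ \dots,\ (\beta+(m-1)r,\,r),\ (\alpha,\beta). \tag{2}$$
For $a=1$, add no noise.

**Proposition 1.** *This schedule attains*
$$\mathbb P^*=\phi(p_1,p_2):=\frac{p_1p_2}{p_1p_2+(1-p_1)(1-p_2)} .$$
*If $a>1$, no periodic schedule of binary garblings with period less than $\lfloor a\rfloor+1$ attains it.*

In particular, noise strictly helps whenever $p_1\ne p_2$. For $(p_1,p_2)=(0.7,0.75)$, garbling every second signal raises $\mathbb P_{cc}$ from about $0.789$ to $0.875$.

### B. Adding a Budget

Suppose that $\frac12<p_1\le p_2$ and $0<b<1-p_2$. Each agent's qualities may be raised by $c_1,c_2\ge0$ with $c_1+c_2\le b$. Unlike in [4], the split may vary with the history, and noise may then be added.

**Corollary 1.** *The optimal value is $\phi(p_1,p_2+b)$, which strictly exceeds the value of every allocation allowed in [4]. If $p_1=p_2$, it is attained without noise, by spending $b$ on $p_1$ for odd agents and on $p_2$ for even agents.*

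## IV. Reducing Many States to Two

Define the *assignment value*
$$M=\max_{\sigma}\ \frac1k\sum_{i=1}^k\phi_{i,\sigma(i)},$$
where $\sigma$ ranges over permutations without fixed points. Note that $M>\frac12$.

**Proposition 2.** *For every $\epsilon>0$ there is a policy with $\mathbb P_{cc}\ge M-\epsilon$ under which a cascade starts by a fixed time and no agent is ever indifferent.*

The policy has two stages. In the first, the agents identify a pair $\{i,\sigma(i)\}$ that very probably contains $V$, while learning nothing about which member it is. The second stage applies (2) to that pair. A small perturbation then makes all preferences strict.

For comparison, consider the *$k$-ary symmetric channel*. Its signal equals $V$ with probability $p>1/k$ and equals each other state with probability $q=(1-p)/(k-1)$. Thus $\rho=p/q$.

**Proposition 3.** *For this channel without noise, when ties are resolved in favor of the private signal,*
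$$\mathbb P_{cc}\le\frac{\rho^2}{k}+\rho\sqrt{\frac{\pi}{2k}} .$$

## V. Optimal Noise Allocation

We now show how close the policy of Proposition 2 comes to being optimal. Call a pair $\{i,j\}$ *extremal* if $\gamma_{ij}=\bar\gamma$.

**Theorem 1.** *Under Assumption 1, the following hold for every $k\ge2$.*

1. *$\frac12<M\le\mathbb P^*\le\bar\phi$.*
2. *$\mathbb P^*=\bar\phi$ if and only if there is a permutation $\sigma$ such that $\{i,\sigma(i)\}$ is an extremal pair for every $i$.*
3. *If $\delta\le1/100$, then $\mathbb P^*\le M+3\delta\,e^{-1/(10\delta)}$.*

*All three statements remain true under any other tie-breaking rule.*

The constants in part 3 do not depend on $k$. Part 2 gives the exact value whenever the channel treats all states alike.

**Corollary 2.** *If the symmetries of the channel act transitively on the states, then $\mathbb P^*=\bar\phi$. For the $k$-ary symmetric channel,*
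$$\mathbb P^*=\frac{p(1-q)}{p(1-q)+q(1-p)}>\frac{\rho}{1+\rho}.$$

For fixed $\rho$ and growing $k$, the unmanaged probability therefore tends to $0$, while the managed one stays above $\rho/(1+\rho)$.

One might expect that $\mathbb P^*=M$ always. This is false, so part 3 needs an error term.

**Proposition 4.** *If $k=3$ and $\phi_{12},\phi_{13},\phi_{23}$ are not all equal, then $M<\mathbb P^*<\bar\phi$.*

We do not have an exact formula for $\mathbb P^*$ when $M<\bar\phi$. We have also not tried to minimize the number of agents who act before the cascade and bear the cost of the noise.

## Appendix

### A. Proof of Lemma 1

For $\gamma\ge1$, the set of $(u,w)\in[0,1]^2$ with $u(1-w)\le\gamma w(1-u)$ is convex. Hence randomized tests also have odds ratio at most $\gamma_{ij}$.

For $j\in\mathcal A\setminus\{i\}$, put
$$w_j=\frac{Q(j|i)}{1-Q(i|i)},\qquad w_j'=\frac{Q(j|j)}{1-Q(i|j)} .$$
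Applying (1) to action $j$, and then the odds-ratio bound to the test "the action is $i$", gives
$$\frac{\mu'(j)}{\mu'(i)}\ge\frac{Q(j|i)\,Q(i|j)}{Q(j|j)\,Q(i|i)}\ge\frac{w_j}{w_j'\,\gamma_{ij}} . \tag{3}$$
Since $w_j'\le1$ and $\sum_jw_j=1$, the first claim follows. It implies $\mu'(i)\le\bar\gamma(1-\mu'(i))$, that is, $\mu'(i)\le\bar\phi$. The middle term of (3) is at least $\rho^{-2}$.

Finally, the belief does not move when $|\mathcal A|=1$. So every reachable belief is uniform or is such a $\mu'$. ∎

### B. Proof of Lemma 2

Both bounds multiply along a string, so it suffices to consider one action. Let $u_v$ be its probability in state $v$. Then $u/\rho\le u_v\le\rho u$, and the same holds for the complementary probabilities. Hence $|u_v-u|\le\delta\min(u,1-u)$, and
$$\Big|\log\frac{u_v}{u}\Big|\le\frac{\rho\delta\min(u,1-u)}{u}\le2\rho\delta(1-u)\le\kappa\log\frac1u .$$
The action multiplies coordinate $v$ by $u_v/u$. ∎

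### C. Proof of Proposition 1

Here $\bar\gamma=e^D$, so $\bar\phi=\phi(p_1,p_2)$. It suffices to show that $x$ is absorbed at $\pm D$. For $a=1$, the walk moves from $0$ to $\pm\alpha$ and then to $0$ or $\pm D$, which proves the claim.

Let $a>1$. Then $0<r<\beta$, and $\beta+jr<\alpha$ for $j<m$. We show that every block starts with $x\in\{0,\beta,-\alpha,\pm D\}$.

The noisy agents ignore their messages at $\beta$, $-\alpha$ and $\pm D$. At $x=-jr$, the agent with steps $(\beta+jr,r)$ moves $x$ to $\beta$ or to $-(j+1)r$. The noiseless agent therefore faces $\beta$, $\beta-\alpha$, $-\alpha$ or $\pm D$. Her possible moves are
$$\beta\to\{D,0\},\qquad \beta-\alpha\to\{\beta,-\alpha\},\qquad -\alpha\to\{0,-D\}.$$
This proves the invariant. Absorption within two blocks has probability bounded below, so it occurs almost surely.

Now suppose that a schedule of period $T$ attains $\bar\phi$. Then $|x|\to D$ almost surely. Points outside $[-\alpha,\beta]$ are absorbing, so every reachable point lies in $\mathcal R=[-\alpha,\beta]\cup\{\pm D\}$. Only a noiseless agent at $\beta$ or $-\alpha$ can reach $\pm D$, and her other outcome is $0$. Thus $0$ is reachable just after some noiseless agent.

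At most $T-1$ noisy agents come before the next noiseless one. Consider the path from $0$ on which they all receive $L$. A noiseless agent acting in $[-\alpha,\beta]$ stays within $\mathcal R$ only from $\beta$, $\beta-\alpha$ or $-\alpha$. So the path must descend by at least $\alpha-\beta$. This gives $(T-1)\beta\ge\alpha-\beta$, that is, $T\ge a$.

If $T=a$, then there are $T-1\ge1$ noisy agents in a period, all with $\beta'=\beta$, and the path ends at $\beta-\alpha$. The noiseless agent can move it to $\beta$. Her successor can then move it to $\beta+\alpha'$ with $0<\alpha'<\alpha$, which is outside $\mathcal R$. Hence $T>a$. ∎

### D. Proof of Corollary 1

The function $\log\frac{p_1'}{1-p_1'}+\log\frac{p_2'}{1-p_2'}$ is increasing and strictly convex on the feasible triangle. It is maximized only at $(p_1,p_2+b)$, and at its mirror image if $p_1=p_2$. Lemma 1, applied to each agent's own channel, gives the upper bound, and Proposition 1 attains it. The maximizers are asymmetric, so by Proposition 1 no constant noiseless allocation attains it.

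Let $p_1=p_2$, and let $(\alpha,\beta)$ be the steps of $(p_1,p_2+b)$. The mirror channel has steps $(\beta,\alpha)$. Odd agents therefore move $0$ to $\beta$ or $-\alpha$, and even agents move these points to $0$ or $\pm D$. ∎

### E. Proof of Proposition 2

By Assumption 1, the matrix $P$ has a right inverse $R$. If $Q=PK$ and $Q'$ is a channel with the same outputs, then $K'=K+R(Q'-Q)$ has unit row sums and satisfies $PK'=Q'$. This gives the following fact.

**(R)** If $Q$ is induced by a garbling with positive entries, then so is every nearby channel. In particular, this holds near a channel whose output is uniform and independent of the state.

Fix an optimal $\sigma$ and let $e_i=\{i,\sigma(i)\}$. Each state lies in $e_i$ for exactly two indices $i$. Take $\lambda>1$ close to $1$, and define beliefs
$$\nu_{i,\ell}(v)\propto\begin{cases}\lambda^{\ell},&v\in e_i,\\ 1,&v\notin e_i,\end{cases}\qquad \ell=0,1,2,\dots$$

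*First stage.* At level $\ell=0$ the belief is uniform. Recommend $i$ with probability $\lambda/(2\lambda+k-2)$ if $V\in e_i$, and with probability $1/(2\lambda+k-2)$ otherwise. Each $i$ has overall probability $1/k$ and leads to $\nu_{i,1}$.

At $\nu_{i,\ell}$ with $\ell\ge1$, recommend $i$ with probability $\lambda/(1+\lambda)$ if $V\in e_i$, and with probability $1/(1+\lambda)$ otherwise. With the remaining probability, recommend $\sigma(i)$. The new belief is $\nu_{i,\ell+1}$ or $\nu_{i,\ell-1}$, respectively.

These channels are feasible by (R). They are obedient because both $i$ and $\sigma(i)$ maximize $\nu_{i,\ell}$ for every $\ell\ge0$. Stop when the level reaches $\Lambda$, which happens almost surely. The transition probabilities of the level do not depend on $i$, so the final index is uniform.

*Second stage.* Let $j=\sigma(i)$. Take a test attaining $\gamma_{ij}$, and view it as a binary signal about $i$ versus $j$. Shrink both of its steps by a factor $c<1$, and run the schedule of Proposition 1 for the shrunken steps, for $N$ agents. An agent who would ignore her message is sent no information.

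If $\lambda^\Lambda>\rho^N$, every other state stays strictly less likely than $i$ and $j$ throughout. The agents then behave as in the two-state model. The last one is correct with probability at least $\nu_{i,\Lambda}(e_i)$ times her two-state success probability.

Choose $c$ near $1$, then $N$ large, and then $\Lambda$ large. The overall success probability becomes arbitrarily close to $M$. Stopping all information after a large fixed time $n_0$ changes it arbitrarily little.

*Strict preferences.* Every informative garbling used above has positive entries on its set $\mathcal A$ of recommendations. In the second stage this is because $c<1$.

For such an agent $n\le n_0$, let $\zeta_n=\zeta^{\,n_0+1-n}$. For each $i\in\mathcal A$, increase $Q(i|i)$ by $\zeta_n$, and decrease $Q(j|i)$ by $\zeta_n/(|\mathcal A|-1)$ for every $j\in\mathcal A\setminus\{i\}$. By (R), this is feasible for small $\zeta>0$.

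The earlier changes move her belief by $o(\zeta_n)$ as $\zeta\to0$. Up to that error, for $l\neq i$ the left side of (1) increases by $\mu(i)\zeta_n$ and the right side does not increase. There are finitely many histories, so all these inequalities become strict for small $\zeta$. An uninformed agent strictly prefers to copy her predecessor. The success probability is continuous in $\zeta$. ∎

### F. Proof of Proposition 3

Let $T$ be the first time a signal value repeats, and let $i$ be that value. Agents $1,\dots,T$ follow their signals. The public weights are then $\rho^2$ on $i$, $\rho$ on each state in a set $J$ of size $T-2$, and $1$ elsewhere. In particular, $\mu_T(i)\le\rho^2/k$.

Agent $T+1$ chooses $i$ unless her signal lies in $J$, which has conditional probability at most $(T-2)p$. Her choosing $i$ is equally likely in all states outside $J$, and strictly less likely in the states of $J$. It therefore starts a cascade on $i$. Hence $\mathbb P_{cc}\le\rho^2/k+p\,\mathbb E[T-2]$.

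Every signal value has probability at least $q$, so $\mathbb P(T>t)\le e^{-q(t-1)^2/2}$. Summing over $t\ge2$ gives $\mathbb E[T-2]\le\sqrt{\pi/(2q)}$. Now use $p=\rho q$ and $q\le1/k$. ∎

### G. Proof of Theorem 1, parts 1 and 2

Part 1 is Lemma 1 together with Proposition 2. It implies the "if" direction of part 2, and the whole theorem when $k=2$. Let $k\ge3$ from now on. The upper bounds use only (1), and Proposition 2 involves no ties, so the tie-breaking rule plays no role.

Let $d(\mu)$ be the least mass that $\mu$ puts outside an extremal pair. We first show that, for a constant $C$ depending only on the channel, all reachable beliefs satisfy
$$d(\mu)\le C\big(\bar\phi-\max_v\mu(v)\big). \tag{4}$$
This is clear for the uniform belief, so consider $\mu'$ as in Lemma 1. Put
$$z_j=\bar\gamma\,\frac{\mu'(j)}{\mu'(i)},\qquad s=\sum_{j\ne i}z_j-1,$$
so that $\mu'(i)=\bar\gamma/(\bar\gamma+1+s)$. Set $w_j=0$ for $j\notin\mathcal A$, and let $m$ maximize $w_j$.

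We have $1-w_j'\ge\rho^{-2}(1-w_j)$ and $1/w_j'\ge2-w_j'$. So (3) gives $z_j\ge w_j+\rho^{-2}w_j(1-w_j)$. Summing yields $s\ge\rho^{-2}(1-w_m)$, and therefore
$$\sum_{j\ne i,m}z_j\le s+1-w_m\le(1+\rho^2)s .$$
Inequality (3) also gives $s\ge(\bar\gamma/\gamma_{im}-1)/k$. Thus, when $s$ is small, the pair $\{i,m\}$ is extremal and $d(\mu')\le(1+\rho^2)s$. When $s$ is not small, $\bar\phi-\mu'(i)$ is bounded away from $0$. This proves (4).

Suppose that $\mathbb P^*=\bar\phi$. By (4), we can choose a policy and a time $n$ making $\mathbb E\,d(\mu_n)$ arbitrarily small. Fix $0<\eta<1/3$, and let $\tau$ be the first time that $d\le\eta$. Since $d(\mu_0)\ge1/3$, we have $d(\mu_\tau)\ge\eta/\rho$. Also $\mathbb P(\tau>n)\le\mathbb E\,d(\mu_n)/\eta$.

Condition on a history up to $\tau\le n$ at which $\mu_\tau(i)\ge\frac12+\eta$ for some $i$. Let $F$ be the event that agents $\tau+1,\dots,n$ all choose $i$. At the first different action, some other state is at least as likely as $i$. Hence
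$$\mathbb P(V=i,F^c)\le\mathbb P(V\ne i,F^c)\le\tfrac12-\eta ,$$
and so $\mathbb P(F)\ge2\eta$. On $F$, Lemma 2 gives $d(\mu_n)\ge(2\eta)^\kappa\eta/\rho$. Removing the conditioning,
$$\mathbb P\Big(\tau\le n,\ \max_v\mu_\tau(v)\ge\tfrac12+\eta\Big)\le\frac{\rho\,\mathbb E\,d(\mu_n)}{\eta\,(2\eta)^{1+\kappa}} .$$

So, with probability arbitrarily close to $1$, the belief $\mu_{\tau\wedge n}$ is within $2\eta$ in each coordinate of the uniform distribution on an extremal pair. Its mean is $\mu_0$. Letting $\eta\to0$, we conclude that $\mu_0$ is a mixture of such distributions, with weights $\omega_{ij}=\omega_{ji}$.

The matrix $(k\omega_{ij}/2)$ is doubly stochastic and supported on extremal pairs. By Birkhoff's theorem it is a mixture of permutation matrices, and any of these gives the required $\sigma$. ∎

### H. Proof of Theorem 1, part 3

*Dual variables.* Duality for the assignment problem gives numbers $u_i,v_j$ with $u_i+v_j\ge\phi_{ij}$ for $i\ne j$ and $\sum_i(u_i+v_i)=kM$. Put $y_i=u_i+v_i$. Then
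$$y_i+y_j\ge2\phi_{ij},\qquad y\cdot\mu_0=M,$$
with equality in the first relation whenever $j=\sigma(i)$ for an optimal $\sigma$.

All $\phi_{ij}$ lie in $[\frac12,\frac{1+\delta}2]$. Given $i$, choose $l$ with $i\notin\{l,\sigma(l)\}$. Then
$$y_i\ge\phi_{il}+\phi_{i,\sigma(l)}-\phi_{l,\sigma(l)}\ge\tfrac{1-\delta}2 .$$
Consequently $y_i=2\phi_{i,\sigma(i)}-y_{\sigma(i)}\le\frac{1+3\delta}2$.

For a belief $\mu$ whose two most likely states are $i$ and $j$, in that order, define
$$t=1-\mu(i)-\mu(j),\qquad g=\mu(i)-\mu(j),\qquad \psi=\tfrac12(y_j-y_i)\,g .$$
Then $|\psi|\le\delta g$. The formula for $\psi$ is symmetric in $i$ and $j$, so $\psi$ is linear in $\mu$ while the leading pair is fixed.

If $\mu$ is reachable and $t\le1/5$, Lemma 1 gives $\mu(j)\ge\frac{4}{5(1+\rho^2)}>\rho/5$. This yields the following fact.

**(L)** When $t\le1/5$, the next action is $i$ or $j$, and the leading pair is unchanged after it.

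*Two modes.* Fix a policy and a time $n$. The process starts in the *central* mode, with $t\ge1/3$. It switches to the *pair* mode when $t\le1/16$, and switches back when $t\ge1/8$. At every switch, $\frac1{16\rho}\le t\le\frac\rho8$.

By (L), both $t$ and $\psi$ are martingales from an entry into the pair mode until the next exit. So an entry is followed by an exit with probability at most $1/2$. The expected number of switches is therefore at most $3$.

Suppose that the mode at time $n$ is central, so that $t>1/16$. By Lemma 1,
$$\mu_n(i)-y\cdot\mu_n\le\tfrac{1+\delta}2(1-t)-\tfrac{1-\delta}2\le\delta-\tfrac t2\le-\tfrac t4 .$$

Suppose instead that it is the pair mode. The last step that moved the belief started from $t\le\rho/8$, so by (L) it involved only actions $i$ and $j$. Lemma 1 gives
$$\mu_n(i)\le\phi_{ij}\big(\mu_n(i)+\mu_n(j)\big)\le y_i\mu_n(i)+y_j\mu_n(j)+\psi .$$
Since every $y_l\ge1/4$, it follows that $\mu_n(i)-y\cdot\mu_n\le\psi-t/4$.

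By optional stopping, the expectation of $\psi(\mu_n)$ over the pair mode equals the expected sum of $\psi$ at entries minus its expected sum at exits. Therefore
$$\mathbb P(A_n=V)-M\le\delta\sum_h\mathbb P(h)\,g(h)-\tfrac14\,\mathbb E\,t(\mu_n), \tag{5}$$
where $h$ ranges over histories of length at most $n$ that end in a switch.

*Bounding the sum.* Let $\theta=e^{-1/(10\delta)}$. The histories with $g(h)<\theta$ contribute at most $3\theta$ to the sum.

Let $g(h)\ge\theta$, with leading states $i,j$. Let $h_r$ be $h$ followed by $r$ choices of $i$. We claim that for every $r$:

- the leading pair at $h_r$ is $\{i,j\}$;
- $\mathbb P(h_r,V=i\mid h)-\mathbb P(h_r,V=j\mid h)\ge g(h)$;
- each coordinate of the belief at $h_r$ is within a factor $5/4$ of its value at $h$.

These hold for $r=0$. If they hold for $r$, then $t(h_r)\le5\rho/32<1/5$, so (L) applies and gives the first claim. By (1), the branch with action $j$ carries at least as much probability of $V=j$ as of $V=i$, which gives the second. In particular $\mathbb P(h_{r+1}\mid h)\ge\theta$. Lemma 2 then bounds the factor by $\theta^{-\kappa}=e^{\rho/5}<5/4$, which gives the third.

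Let $\hat h$ be the history $h_r$ of length $n$. Then
$$\mathbb P(\hat h)\ge\mathbb P(h)\,g(h),\qquad t(\hat h)\ge\frac1{20\rho}\ge\frac1{21}.$$
A further switch would require $t$ to change by a factor of $2$, so none occurs between $h$ and $\hat h$. The map $h\mapsto\hat h$ is therefore injective, and these histories contribute at most $21\,\mathbb E\,t(\mu_n)$ to the sum.

Since $21\delta<1/4$, inequality (5) gives $\mathbb P(A_n=V)\le M+3\delta\theta$. ∎

### I. Proof of Corollary 2

Under a transitive group of symmetries, the extremal pairs form a regular graph of positive degree. Its normalized adjacency matrix is doubly stochastic, so Birkhoff's theorem supplies the permutation required in Theorem 1.

For the symmetric channel, a test with odds ratio above $1$ contains signal $i$ but not signal $j$. Let its other signals have total probability $u\in[0,U]$, where $U=(k-2)q$. Its odds ratio is
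$$\frac{p+u}{q+u}\cdot\frac{p+U-u}{q+U-u}.$$
This is log-convex in $u$, and at both endpoints it equals $\frac{p(1-q)}{q(1-p)}>\rho$. ∎

### J. Proof of Proposition 4

The upper bound follows from part 2 of Theorem 1, because a permutation of three states without fixed points uses all three pairs.

For the lower bound, solve $y_i+y_j=2\phi_{ij}$ for all three pairs. Then $y\cdot\mu_0=M$. The $y_i$ are not all equal, so we may label the states with $y_3<y_1$. Let $W(\xi)$ be the optimal value from the unnormalized prior $\xi$, homogeneous of degree one. We use two facts.

**(a)** If the two largest coordinates of $\xi>0$ are equal, then $W(\xi)\ge y\cdot\xi$.

Indeed, $\xi$ is proportional to some $\nu_{i,\ell}$, for a suitable $\lambda$ close to $1$. Run the first stage of Appendix E until it reaches level $0$ or $\Lambda$. At either endpoint, the planner can obtain $y\cdot\mu$ up to an error that vanishes as $\Lambda\to\infty$. Since $y\cdot\mu_n$ is a martingale, (a) follows.

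**(b)** For fixed small $\eta>0$, we have $W(1,z,1+\eta)\ge(2+\eta)\phi_{13}-o(1)$ as $z\to0$.

To see this, take the two-state model for the pair $\{1,3\}$, with a test attaining $\gamma_{13}$. From $x\in(0,\beta)$, use the steps $(\beta-x,x)$. From $x\in(-\alpha,0)$, repeatedly use the steps $(-x,\min(\beta,\alpha+x))$. These lead to $\{0,\beta,-\alpha\}$, from which the schedule of Proposition 1 leads to $\pm D$. Any fixed finite part of this policy remains obedient when $z$ is small, which proves (b).

Now fix a small $\eta$, take a large integer $r$, and put $w_0=(1+\eta)/3$ and $g=\eta w_02^{-r}$. The first agent splits $(1,1,1)$ into
$$(w_0,\,w_0-\eta,\,w_0+g),\qquad (w_0,\,w_0,\,w_0-\eta-g),\qquad (w_0-\eta,\,w_0,\,w_0),$$
with recommendations $3$, $1$ and $2$, respectively. Follow the first branch. For $r$ further steps, split $(w,z,w+g)$ into
$$\Big(\tfrac w2,\ \tfrac{(1+\eta)z}2,\ \tfrac w2\Big)\quad\text{and}\quad\Big(\tfrac w2,\ \tfrac{(1-\eta)z}2,\ \tfrac w2+g\Big),$$
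with recommendations $1$ and $3$, and continue with the second part.

Throughout, $g/w\le\eta$ and $(1+\eta)z\le w$. So these splits are feasible by (R), and they are obedient. Every branch set aside satisfies (a).

The remaining branch is $w_02^{-r}(1,z_r,1+\eta)$, with $z_r\le(1-\eta)^r$. By (b), its value exceeds its inner product with $y$ by at least
$$w_02^{-r}\big(\eta(y_1-y_3)/2-o(1)\big),$$
which is positive for large $r$. Summing over the branches gives $W(1,1,1)>y_1+y_2+y_3$, that is, $\mathbb P^*>M$. ∎
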